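\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\tx}{\tilde x}
\newcommand{\bb}{\bar\beta}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{The Cost of Leaving the Nonsmooth Term\\ out of an Explicit Linesearch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inexact proximal gradient method of Bello-Cruz, Gon\c{c}alves, Melo and Mohr chooses its stepsize by testing only the smooth part of a convex objective. We determine what this costs when the gradient is not Lipschitz continuous. The objective values always converge to the minimum in finite dimension. For every modulus of continuity weaker than Lipschitz, however, they obey no rate even in the plane, and in Hilbert space they can stay away from the minimum while the iterates converge strongly to the solution. For $\nu$-H\"older gradients we prove matching upper and lower complexity bounds. The proximal points need $\Theta(\eta^{-1/\nu})$ iterations to become $\eta$-optimal and $\Theta(\eta^{-1/\nu^2})$ to become $\eta$-stationary. Monitoring the iterates as well restores the order $\eta^{-1/\nu}$ for stationarity exactly when $\nu>1/2$. One more evaluation of the nonsmooth term per iteration restores it for every $\nu$.

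\medskip
\noindent{\bf Keywords} H\"older gradient $\cdot$ Iteration complexity $\cdot$ Linesearch $\cdot$ Minimizing sequence $\cdot$ Proximal gradient method

\noindent{\bf Mathematics Subject Classification} 65K05 $\cdot$ 90C25 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

We study the composite problem
\begin{equation}\label{prob}
\min_{x\in\E}\; F(x):=f(x)+g(x),
\end{equation}
in which $\E$ is a Euclidean space of finite dimension, $f:\E\to\R$ is convex and of class $C^1$, and $g:\E\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The set $S_*$ of minimizers is assumed nonempty, and $F_*$ is the minimum value.

Many methods for \eqref{prob} first approximate the point
\[
\prox_g\big(x_k-\nabla f(x_k)\big),\qquad\text{where}\quad \prox_g(z):=\arg\min_y\Big\{g(y)+\tfrac12\|y-z\|^2\Big\},
\]
and then move a fraction $\beta_k\in(0,1]$ of the way towards it. Backtracking on $\beta_k$ needs no further proximal evaluation and is called an explicit linesearch. The Armijo rules of \cite{BLPP,TY} apply their test to $F$. The IPG-ELS method of Bello-Cruz, Gon\c{c}alves, Melo and Mohr \cite{BGMM} applies it to $f$ alone, and allows relative errors in the proximal point $\tx_k$. Its iterates converge to a solution for every $f$ as above. The quantitative results of \cite{BGMM} ask for more: the rate $F(x_k)-F_*=O(1/k)$ assumes stepsizes bounded away from zero, and the bound $O(\eta^{-2})$ for making $\tx_k$ $\eta$-stationary assumes a Lipschitz gradient.

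What is lost by keeping $g$ out of the test when $\nabla f$ is not Lipschitz? A simple example shows that something is. Take $f(x)=|x|^{1+\nu}/(1+\nu)$ with $0<\nu<1$, $g(x)=|x|$ and a small $x_0>0$. Every exact proximal point is the solution $0$. Yet the test ignores the decrease offered by $g$, and it accepts only steps $\beta_k=O(x_k^{1-\nu})$.

Our first answer is qualitative. Since $g$ may be discontinuous on its domain, convergence of $x_k$ to a solution does not by itself give $F(x_k)\to F_*$. We prove that this limit always holds in finite dimension. We then show that, for any modulus of continuity of $\nabla f$ weaker than Lipschitz, it can fail in $\ell^2$ with exact proximal points, and it admits no rate in $\R^2$ with the errors that the method permits.

Our second answer is quantitative. Suppose that $\nabla f$ is $\nu$-H\"older with $0<\nu<1$. Over problems with bounded H\"older constant, initial distance to $S_*$ and initial gap, the worst-case numbers of iterations are as follows.
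\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
Point returned & $F-F_*\le\eta$ & $\eta$-stationarity\\ \hline
$x_k$ & unbounded & unbounded\\
$\tx_k$ & $\Theta(\eta^{-1/\nu})$ & $\Theta(\eta^{-1/\nu^2})$\\
the better of $x_k$ and $\tx_k$ & $\Theta(\eta^{-1/\nu})$ & $\Theta\big(\eta^{-1/\nu}+\eta^{-(1-\nu)/\nu^2}\ln(1/\eta)\big)$\\ \hline
$x_k$, with the relaxed test \eqref{relaxed} & $\Theta(\eta^{-1/\nu})$ & $\Theta(\eta^{-1/\nu})$\\ \hline
\end{tabular}
\end{center}
The relaxed test uses the single additional value $g(x_k)$. The last two rows show that omitting this value costs nothing in order for $\nu>1/2$, a logarithm for $\nu=1/2$, and a power of $1/\eta$ for $\nu<1/2$. No averaging of the generated points removes that power. The upper bounds also hold for $\nu=1$, where they improve the $O(\eta^{-2})$ of \cite{BGMM} to $O(\eta^{-1})$.

The closest earlier works are those of Bello Cruz and Nghia \cite{BN} and Salzo \cite{Salzo}, who analyze explicit linesearches with exact proximal points in Hilbert space. They obtain $F(x_k)\to F_*$ under extra hypotheses, such as nonsummable stepsizes or, in finite dimension, continuity of $F$ on its domain. Salzo also treats the values at the proximal points. The general case was left open in \cite{BN}, and Theorems~\ref{thm:values} and~\ref{thm:hilbert} settle it. Under H\"older continuity, gradient methods with other stepsize rules are studied in \cite{Bredies,OLLTP,Yashtini}, and the order $\eta^{-1/\nu}$ for function values is familiar from that literature. We know of no earlier counterpart of the other entries in the first three rows. Our lower bounds concern this particular method: Nesterov's universal methods \cite{NesUniv}, which vary the proximal parameter, are faster.

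Section~\ref{sec:prel} fixes notation. Section~\ref{sec:method} recalls the method and derives its basic estimates. The qualitative results are proved in Section~\ref{sec:values} and the complexity bounds in Section~\ref{sec:compl}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

This section collects the notions used below. For $x\in\dom g$ and $\ve\ge0$, we write $u\in\partial_\ve g(x)$ if $g(y)\ge g(x)+\inner{u}{y-x}-\ve$ for all $y$. Stationarity is measured as in \cite{BGMM}.

\begin{definition}[$\eta$-Stationary Point]\label{def:stat}
A point $z\in\dom g$ is $\eta$-stationary if there are $\ve\in[0,\eta]$ and $w\in\nabla f(z)+\partial_\ve g(z)$ with $\|w\|\le\eta$.
\end{definition}

Let $D_f(y,x):=f(y)-f(x)-\inner{\nabla f(x)}{y-x}$. This quantity is nonnegative and additive in $f$. By convexity,
\begin{equation}\label{mono}
\beta\mapsto D_f(x+\beta d,x)/\beta\quad\text{is nondecreasing on }(0,+\infty).
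\end{equation}
We say that $\nabla f$ has modulus $\omega$ if $\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)$ for all $x,y$. In the H\"older case $\omega(t)=Lt^\nu$, we have $D_f(y,x)\le L\|y-x\|^{1+\nu}$.

\begin{definition}[Non-Lipschitz Modulus]
A non-Lipschitz modulus is a continuous, concave, nondecreasing function $\omega:\R_+\to\R_+$ with $\omega(0)=0$ and $\omega(t)/t\to+\infty$ as $t\downarrow0$.
\end{definition}

Concavity for $t\le\xi$ and monotonicity for $t\ge\xi$ show that such a function satisfies
\begin{equation}\label{modulus}
\min\{t,\xi\}\le\frac{\xi}{\omega(\xi)}\,\omega(t)\qquad(t\ge0,\ \xi>0).
\end{equation}

\section{The IPG-ELS Method and Its Basic Estimates}\label{sec:method}

In this section we state the method of \cite{BGMM} and rewrite its error criterion in a form suited to our analysis.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf IPG-ELS Method}

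\smallskip
{\bf 1. Initialization.} Choose $x_0\in\dom g$, $\tau\in(0,1]$, $\theta\in(0,1)$, $\gamma_1>1$, $\gamma_2\ge1$, $\alpha\in[0,1-\tau]$.

\smallskip
{\bf 2. Proximal point.} Find $(\tx_k,v_k,\ve_k)\in\E\times\E\times\R_+$ with
\begin{gather}
v_k\in\nabla f(x_k)+\partial_{\ve_k}g(\tx_k)+\tx_k-x_k,\label{incl}\\
g(\tx_k-v_k)-g(\tx_k)-\inner{\nabla f(x_k)}{v_k}+\tfrac{1+\gamma_1}{2}\|v_k\|^2+(1+\gamma_2)\ve_k\le\tfrac{1-\tau-\alpha}{2}\|x_k-\tx_k\|^2.\label{crit}
\end{gather}
{\bf 3. Termination.} Stop if $\tx_k=x_k$.

\smallskip
{\bf 4. Linesearch.} Put $y_k:=\tx_k-v_k$, $d_k:=y_k-x_k$ and
\[
q_k:=\tfrac\tau2\|x_k-\tx_k\|^2+\tfrac{\gamma_1}2\|v_k\|^2+\gamma_2\ve_k.
\]
Let $\beta_k$ be the largest $\beta\in\{1,\theta,\theta^2,\dots\}$ such that
\begin{equation}\label{test}
D_f(x_k+\beta d_k,x_k)\le\beta q_k.
\end{equation}
Set $x_{k+1}:=x_k+\beta_kd_k$, increase $k$ and return to Step 2.
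\end{minipage}}\end{center}

We use three facts from \cite[Sections 4 and 5]{BGMM}: the linesearch is finite, the method stops only at a solution, and an infinite sequence $(x_k)$ converges to a point of $S_*$. Upper bounds are proved for infinite runs, and the same arguments apply up to termination. A run is called \emph{exact} if $v_k=0$ and $\ve_k=0$ for all $k$. In that case $\tx_k=\prox_g(x_k-\nabla f(x_k))$ and $q_k=\tau\|d_k\|^2/2$.

By \eqref{incl}, the vector $u_k:=-d_k-\nabla f(x_k)$ belongs to $\partial_{\ve_k}g(\tx_k)$. Hence
\[
\ell_k(x):=g(\tx_k)+\inner{u_k}{x-\tx_k}-\ve_k
\]
is an affine minorant of $g$. Its errors at the ends of the search segment are
\[
\delta_k:=g(x_k)-\ell_k(x_k)\ge0,\qquad \zeta_k:=g(y_k)-\ell_k(y_k)\ge0.
\]
These definitions give the identity
\begin{equation}\label{ident}
g(y_k)-g(x_k)+\inner{\nabla f(x_k)}{d_k}=\zeta_k-\delta_k-\|d_k\|^2
\end{equation}
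and the two inclusions
\begin{equation}\label{cert}
-d_k\in\nabla f(x_k)+\partial_{\delta_k}g(x_k),\qquad
w_k:=\nabla f(\tx_k)-\nabla f(x_k)-d_k\in\nabla f(\tx_k)+\partial_{\ve_k}g(\tx_k).
\end{equation}

The next lemma shows that $\|d_k\|$ controls every error term except $\delta_k$.

\begin{lemma}[Equivalent Form of the Error Criterion]\label{lem:crit}
Given \eqref{incl}, condition \eqref{crit} is equivalent to
\begin{equation}\label{crit2}
\zeta_k+q_k+\tfrac\alpha2\|x_k-\tx_k\|^2\le\tfrac12\|d_k\|^2.
\end{equation}
Consequently,
\begin{equation}\label{sizes}
\tfrac\tau4\|d_k\|^2\le q_k\le\tfrac12\|d_k\|^2,\qquad \tau\|x_k-\tx_k\|^2+\|v_k\|^2+2\ve_k\le\|d_k\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Since $y_k-\tx_k=-v_k$, the definition of $\zeta_k$ reads
\[
g(y_k)-g(\tx_k)-\inner{\nabla f(x_k)}{v_k}=\zeta_k-\ve_k+\inner{d_k}{v_k}.
\]
Since $\tx_k-x_k=d_k+v_k$, we have $2\inner{d_k}{v_k}=\|x_k-\tx_k\|^2-\|d_k\|^2-\|v_k\|^2$. Substituting both identities in \eqref{crit} gives \eqref{crit2}. The lower bound on $q_k$ follows from $\|d_k\|^2\le2\|x_k-\tx_k\|^2+2\|v_k\|^2$ and $\gamma_1\ge\tau$. The other bounds follow from \eqref{crit2}, because $\zeta_k\ge0$ and $\gamma_1,\gamma_2\ge1$.
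\end{proof}

Thus $\delta_k$ is the part of the predicted decrease \eqref{ident} that the test \eqref{test} does not see. For comparison, we will also consider the method in which \eqref{test} is replaced by the \emph{relaxed test}
\begin{equation}\label{relaxed}
D_f(x_k+\beta d_k,x_k)\le\beta\big(q_k+\tfrac12\delta_k\big).
\end{equation}
This is an Armijo-type rule in the spirit of \cite{BLPP,TY}. It needs the value $g(x_k)$, but the backtracking loop still evaluates only $f$.

The following estimates hold for both tests. Parts (a) and (b) refine the key inequality of \cite[Section 5]{BGMM} by keeping track of $\delta_k$. We write
\[
\Delta_k:=F(x_k)-F_*,\qquad R:=\big(\dist(x_0,S_*)^2+4\Delta_0\big)^{1/2}.
\]

\begin{proposition}[Basic Estimates]\label{prop:basic}
With either \eqref{test} or \eqref{relaxed}, for all $k$ and all $t>0$:
\begin{itemize}
\item[\rm(a)] $\Delta_k-\Delta_{k+1}\ge\frac12\beta_k(\delta_k+\|d_k\|^2)$;
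\item[\rm(b)] $\sum_j\beta_j\Delta_j\le R^2/2$ and $\Delta_k\le\delta_k+R\|d_k\|$;
\item[\rm(c)] $F(\tx_k)-F_*\le R\|d_k\|+D_f(\tx_k,x_k)$;
\item[\rm(d)] the sum of $\beta_j$ over all $j$ with $\delta_j+\|d_j\|^2>t^2$ is at most $2R/t$.
\end{itemize}
\end{proposition}
\begin{proof}
In both cases $\beta_k$ satisfies \eqref{relaxed}. Convexity of $g$ and \eqref{ident} then give
\[
F(x_{k+1})-F(x_k)\le\beta_k\big(q_k+\tfrac12\delta_k+\zeta_k-\delta_k-\|d_k\|^2\big),
\]
and (a) follows from \eqref{crit2}.

Adding $\ell_k$ to the linearization of $f$ at $x_k$ gives the affine minorant
\[
m_k(x):=F(x_k)-\delta_k-\inner{d_k}{x-x_k}
\]
of $F$. Let $x_*$ be the projection of $x_0$ onto $S_*$. From $m_k(x_*)\le F_*$ we get
\begin{equation}\label{gap}
\Delta_k\le\delta_k+\inner{d_k}{x_*-x_k}.
\end{equation}
Using \eqref{gap}, $\beta_k\le1$ and (a), we obtain
\[
\|x_{k+1}-x_*\|^2-\|x_k-x_*\|^2\le2\beta_k(\delta_k-\Delta_k)+\beta_k\|d_k\|^2\le4(\Delta_k-\Delta_{k+1})-2\beta_k\Delta_k.
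\]
Summation yields $\|x_k-x_*\|^2+2\sum_{j<k}\beta_j\Delta_j\le R^2$. Together with \eqref{gap}, this proves (b).

For (c), note that $F(\tx_k)=m_k(\tx_k)+\ve_k+D_f(\tx_k,x_k)$. By \eqref{sizes},
\[
\inner{d_k}{\tx_k-x_k}=\|d_k\|^2+\inner{d_k}{v_k}\ge\tfrac12(\|d_k\|^2-\|v_k\|^2)\ge\ve_k.
\]
Hence $F(\tx_k)-F_*\le\Delta_k-\delta_k+D_f(\tx_k,x_k)$, and (b) applies.

For (d), the indices with $\Delta_j>Rt/2$ contribute at most $R/t$, by (b). The other indices form a tail of the run, along which $F$ decreases by at most $Rt/2$. By (a), those among them with $\delta_j+\|d_j\|^2>t^2$ contribute at most $R/t$ as well.
\end{proof}

Splitting the run in two, as in (d), is a standard way of making gradients small; see \cite{NesSmall}.

\section{Convergence of the Functional Values}\label{sec:values}

This section asks whether $(x_k)$ is a minimizing sequence. The difficult case is that of summable stepsizes. We show that the iterates then lie eventually in the smallest face of $\dom g$ containing their limit, and relative to that face $g$ is continuous at the limit.

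\begin{theorem}[Convergence of the Values in Finite Dimension]\label{thm:values}
Every infinite run of the IPG-ELS method on problem \eqref{prob} satisfies $F(x_k)\to F_*$.
\end{theorem}
\begin{proof}
The sequence $(\Delta_k)$ is nonincreasing. If $\sum_k\beta_k=+\infty$, the claim follows from Proposition~\ref{prop:basic}(b). Suppose that $\sum_k\beta_k<+\infty$. Choose $K$ with $\beta_k<1$ for $k\ge K$, and let $\bar x\in S_*$ be the limit of $(x_k)$. By \eqref{ident} and \eqref{crit2},
\[
g(y_k)\le g(x_k)-\inner{\nabla f(x_k)}{d_k}-\tfrac12\|d_k\|^2\le F(x_0)-f(x_k)+\tfrac12\|\nabla f(x_k)\|^2,
\]
so $B:=\sup_kg(y_k)$ is finite.

Fix $k\ge K$. For $m>k$, the relation $x_{j+1}=(1-\beta_j)x_j+\beta_jy_j$ gives
\[
x_m=\pi_mx_k+(1-\pi_m)z_m,\qquad\pi_m:=\prod_{j=k}^{m-1}(1-\beta_j),
\]
where $z_m$ is a convex combination of $y_k,\dots,y_{m-1}$. In particular $g(z_m)\le B$. Summability implies $\pi_m\to\pi\in(0,1)$. Therefore
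\[
z_m\to z:=\bar x-\frac{\pi}{1-\pi}(x_k-\bar x),
\]
and $g(z)\le B$ by lower semicontinuity. Both $x_k$ and $z$ lie in $\dom g$, so $x_k-\bar x$ belongs to
\[
V:=\{u\in\E:\ \bar x+tu\in\dom g\ \text{ and }\ \bar x-tu\in\dom g\ \text{ for some }t>0\}.
\]

Convexity of $\dom g$ makes $V$ a linear subspace. Choose a basis $(u^i)$ of $V$, scaled so that $\bar x\pm u^i\in\dom g$. The convex hull of these points is a neighborhood of $\bar x$ in $\bar x+V$ on which $g$ is finite. A convex function on a finite-dimensional space is continuous in the interior of its domain \cite[Theorem 10.1]{Rock}, so the restriction of $g$ to $\bar x+V$ is continuous at $\bar x$. Since $x_k\in\bar x+V$ for all $k\ge K$, we conclude that $F(x_k)\to F(\bar x)=F_*$.
\end{proof}

The method makes sense without change in a Hilbert space. There the theorem is false, as soon as Lipschitz continuity is weakened to any other modulus.

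\begin{theorem}[Failure in Hilbert Space]\label{thm:hilbert}
Fix the parameters of the method and a non-Lipschitz modulus $\omega$. There is a problem \eqref{prob} on $\ell^2$, with $\nabla f$ of modulus $\omega$, and an exact run that converges in norm to a minimizer while $\inf_kF(x_k)>F_*$.
\end{theorem}
\begin{proof}
\emph{Construction.} Let $e_0,e_1,\dots$ be the standard basis and put $e_{-1}:=0$. Define
\[
\psi(t):=\int_0^t\min\{1,2\max\{s,0\}/\tau\}\,ds.
\]
This convex $C^1$ function vanishes on $(-\infty,0]$, and $\psi(1)=1-\tau/4$, $\psi'(1)=1$. Choose $A>0$ with $A\psi(1/\theta-1)>1/\theta$, and set $C:=2(2+A)/\tau$. Let
\[
\bb_j:=\theta^{j+1},\qquad\pi_k:=\prod_{j<k}(1-\bb_j),
\]
so that $\inf_k\pi_k>0$. Since $\omega(t)/t\to+\infty$, we can successively choose $a_j>0$ with
\[
a_j\le\bb_j/2,\qquad a_{j+1}\le\tau\theta a_j/4,\qquad Ca_j\le2^{-j-1}\bb_j\,\omega(a_j).
\]
Put $\xi_j:=\pi_ja_j$ and $s_j:=\xi_j/\bb_j$. Then
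\begin{equation}\label{params}
\xi_j<s_j\le1,\qquad\sum_ja_j\le1,\qquad\sum_{j>k}a_j^2\le a_k^2,\qquad s_{k+1}\xi_{k+1}\le\tfrac\tau4s_k\xi_k.
\end{equation}
Define $g(x):=\sup_j\max\{\inner{x}{e_j},0\}/a_j$ and $f:=\sum_jf_j$, where
\[
f_j(x):=s_j\xi_j\left[\psi\Big(\frac{\inner{x}{e_j-e_{j-1}}}{\xi_j}\Big)+A\,\psi\Big(-\frac{\inner{x}{e_j}}{\xi_j}\Big)\right].
\]
The function $g$ is proper, convex and lower semicontinuous. From $|\psi'(t)-\psi'(t')|\le(2/\tau)\min\{1,|t-t'|\}$, $\xi_j\le a_j$ and \eqref{modulus}, we get
\[
\|\nabla f_j(x)-\nabla f_j(x')\|\le\frac{C}{\bb_j}\min\{\|x-x'\|,a_j\}\le2^{-j-1}\omega(\|x-x'\|).
\]
As $f_j(0)=0$ and $\nabla f_j(0)=0$, the series for $f$ and for its gradient converge uniformly on bounded sets. Thus $f$ is convex and $C^1$, and $\nabla f$ has modulus $\omega$. Both $f$ and $g$ are nonnegative, so $0$ is a minimizer and $F_*=0$.

We claim that the exact run from $x_0:=\sum_ja_je_j$ is
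\begin{equation}\label{orbit}
x_k=\pi_k\sum_{j\ge k}a_je_j.
\end{equation}
This proves the theorem, because then $x_k\to0$ and $F(x_k)\ge g(x_k)=\pi_k$. Assume \eqref{orbit} for some $k$.

\emph{The proximal point.} At $x_k$, the first argument of $\psi$ in $f_k$ equals $1$, and all other arguments of $\psi$ are nonpositive. Hence
\[
f(x_k)=(1-\tau/4)s_k\xi_k,\qquad\nabla f(x_k)=s_k(e_k-e_{k-1}).
\]
Let $p:=(\xi_k-s_k)e_k$ and
\[
u:=x_k-\nabla f(x_k)-p=s_ke_{k-1}+\pi_k\sum_{j>k}a_je_j.
\]
The coordinates of $u$ lie in $[0,1]$ and $\sum_ja_j\le1$, so $\inner{u}{x}\le g(x)$ for all $x$. Both sides vanish at $p$. Therefore $u\in\partial g(p)$ and $\tx_k=p$. It follows that
\[
d_k=-s_ke_k-\pi_k\sum_{j>k}a_je_j,\qquad s_k^2\le\|d_k\|^2\le2s_k^2,\qquad\tfrac\tau2s_k^2\le q_k\le s_k^2.
\]

\emph{The stepsize.} The point $x^+:=x_k+\bb_kd_k$ is the right-hand side of \eqref{orbit} for $k+1$. Thus $f(x^+)\le s_{k+1}\xi_{k+1}$, and \eqref{params} gives
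\[
D_f(x^+,x_k)=f(x^+)-(1-\tau/4)s_k\xi_k+s_k\xi_k\le\tfrac\tau2s_k\xi_k\le\bb_kq_k.
\]
So $\bb_k$ passes the test. For $\beta=\bb_k/\theta$, the $k$-th coordinate of $x_k+\beta d_k$ is $-(1/\theta-1)\xi_k$. The second summand of $f_k$ alone gives
\[
D_f(x_k+\beta d_k,x_k)\ge As_k\xi_k\psi(1/\theta-1)>s_k\xi_k/\theta=\beta s_k^2\ge\beta q_k.
\]
By \eqref{mono}, all larger trial values fail too. Hence $\beta_k=\bb_k$ and $x_{k+1}=x^+$.
\end{proof}

\begin{remark}[The Linesearch of Bello Cruz and Nghia]
The explicit rule of \cite{BN} uses exact proximal points and accepts $\beta$ if
\[
F(x_k+\beta d_k)\le F(x_k)+\beta\big(g(y_k)-g(x_k)+\inner{\nabla f(x_k)}{d_k}+\tfrac12\|d_k\|^2\big).
\]
By \eqref{ident}, it satisfies Proposition~\ref{prop:basic}(a), and hence (b). In finite dimension its iterates converge to a solution \cite{BN}, so the proof of Theorem~\ref{thm:values} applies to it. The rule coincides with \eqref{test} for $\tau=1$ whenever $g$ is affine on $[x_k,y_k]$. This is so in the example above, where $g(x_k+\beta d_k)=(1-\beta)\pi_k$. Both theorems therefore hold for that rule as well.
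\end{remark}

We next show that Theorem~\ref{thm:values} comes with no rate, even if the constant may depend on the problem. The condition $\tau+\alpha<1$ below says that \eqref{crit} leaves room for errors.

\begin{theorem}[No Rate in the Plane]\label{thm:plane}
Suppose that $\tau+\alpha<1$. Let $\omega$ be a non-Lipschitz modulus, and let $(\rho_k)$ be a positive sequence decreasing to $0$. There is a problem \eqref{prob} on $\R^2$, with $\nabla f$ of modulus $\omega$, and a run of the IPG-ELS method such that
\[
\limsup_{k\to\infty}\frac{F(x_k)-F_*}{\rho_k}=+\infty.
\]
\end{theorem}
\begin{proof}
\emph{Construction.} Let $g(s,t):=s+t^2/s$ for $s>0$, $g(0,0):=0$, and $g:=+\infty$ elsewhere. This function is convex and lower semicontinuous, and $g(x)\ge\|x\|$. If $\|u\|\le1$, then $\inner{u}{\cdot}\le g$ and $g(p)-\inner{u}{p}\le2g(p)$. Hence
\begin{equation}\label{ball}
u\in\partial_\ve g(p)\qquad\text{whenever }\|u\|\le1,\ p\in\dom g\text{ and }\ve\ge2g(p).
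\end{equation}
Put $\sigma:=(1-\tau-\alpha)/(2+2\gamma_2)\in(0,1)$. For $v_k=0$, condition \eqref{crit} reads $\ve_k\le\sigma\|x_k-\tx_k\|^2$.

Set $a_0:=1/2$. Given $a_i$, choose an integer $N_i\ge1$ with $\rho_{N_i}\le a_i/(i+1)$, and put $K_i:=16N_i$. Then choose $\xi_i\in(0,a_i]$ with $K_i\xi_i\le2^{-i-2}\min\{1,\omega(\xi_i)\}$, and set
\[
p_i:=(\xi_i^2/a_i,\ \xi_i),\qquad a_{i+1}:=\sigma(1-\theta)^2\xi_i^2/144.
\]
We have $g(p_i)\le2a_i$ and $\xi_{i+1}\le\xi_i^2/144$. Consequently the first coordinate of $p_i-p_{i+1}$ lies in $[0,\xi_i]$ and the second in $[3\xi_i/4,\xi_i]$.

Let $f(s,t):=\varphi(t)$, where $\varphi(0)=0$ and $\varphi'(t)$ is the integral from $0$ to $t$ of the function equal to $K_i$ on each interval $(\xi_i/2,\xi_i)$ and to $0$ elsewhere. Then $f$ is convex, $0\le\varphi'\le1/4$, and $\nabla f$ has modulus $\omega$ by \eqref{modulus}. The origin is a minimizer and $F_*=0$.

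\emph{The run.} Phase $i$ starts at $p_i$, with $x_0=p_0$. It uses the triple $(\tx_k,v_k,\ve_k)=(p_{i+1},0,4a_{i+1})$ until the step $\beta_k=1$ is accepted. During this phase,
\[
x_k=p_{i+1}+\lambda_k(p_i-p_{i+1}),\qquad\lambda_{k+1}=(1-\beta_k)\lambda_k.
\]
If $\lambda_k\le1/4$, the second coordinate of $x_k$ is at most $\xi_i/2$. Then $f$ is affine on $[x_k,p_{i+1}]$ and the unit step is accepted. Any other step is at most $\theta$, so $\lambda_k\ge(1-\theta)/4$ throughout the phase. Thus $\|x_k-p_{i+1}\|\ge(1-\theta)\xi_i/6$, which gives \eqref{crit}. Moreover,
\[
\|x_k-p_{i+1}-\nabla f(x_k)\|\le\sqrt2\,\xi_i+\tfrac14\le1,
\]
so \eqref{incl} follows from \eqref{ball}. The phase is finite, since $\nabla f$ is $K_i$-Lipschitz on $[p_i,p_{i+1}]$ and its stepsizes are therefore bounded away from zero.

\emph{The delay.} Suppose that $\lambda_k\ge3/4$, and let $d'$ be the second coordinate of $d_k$. Then $\|d_k\|^2\le(1+16/9)d'^2$, so $q_k<2d'^2$ by \eqref{sizes}. For $\beta=4/K_i\le1/4$, the second coordinates of $x_k$ and $x_k+\beta d_k$ both lie in $[\xi_i/2,\xi_i]$. Hence
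\[
D_f(x_k+\beta d_k,x_k)=\tfrac12K_i\beta^2d'^2=2\beta d'^2>\beta q_k,
\]
and $\beta_k<4/K_i=1/(4N_i)$ by \eqref{mono}. By induction, $\lambda_k\ge3/4$ still holds after $N_i$ steps of phase $i$. At that index $k\ge N_i$,
\[
F(x_k)-F_*\ge g(x_k)\ge\frac{(3\xi_i/4)^2}{\xi_i^2/a_i}\ge\frac{a_i}2\ge\frac{i+1}2\,\rho_k.
\]
Letting $i\to\infty$ completes the proof.
\end{proof}

\section{Complexity Analysis under H\"older Continuity}\label{sec:compl}

Throughout this section $\nabla f$ has modulus $Lt^\nu$ with $\nu\in(0,1]$. Implied constants depend only on $\nu$, $L$, $\tau$, $\theta$ and an upper bound on $R$. The upper bounds do not use finite dimension.

\subsection{Upper bounds}

We first count the iterations with a long search direction. For $t>0$, put
\[
b(t):=\min\Big\{1,\ \theta\Big(\frac{\tau t^{1-\nu}}{4L}\Big)^{1/\nu}\Big\}.
\]

\begin{lemma}[Number of Long Directions]\label{lem:count}
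Let $t\in(0,1]$. If $\|d_k\|>t$, then $\beta_k\ge b(t)$, and this happens for at most $2R/(t\,b(t))=O(t^{-1/\nu})$ indices $k$. With the relaxed test, both conclusions hold for the indices with $\max\{\|d_k\|,\delta_k\}>t$.
\end{lemma}
\begin{proof}
If $\beta^\nu\le\tau t^{1-\nu}/(4L)$, then
\[
D_f(x_k+\beta d_k,x_k)\le L\beta^{1+\nu}\|d_k\|^{1+\nu}\le\tfrac\tau4\beta\,t^{1-\nu}\|d_k\|^{1+\nu}.
\]
When $\|d_k\|>t$, this is at most $\beta q_k$ by \eqref{sizes}. When $\|d_k\|\le t<\delta_k$, it is at most $\beta t^2/4\le\beta\delta_k/2$. The accepted step is either $1$ or $\theta$ times a rejected one, so $\beta_k\ge b(t)$ in the stated cases. In each of them $\delta_k+\|d_k\|^2>t^2$, and Proposition~\ref{prop:basic}(d) gives the count.
\end{proof}

The next theorem bounds the total number of unsuccessful iterations, and so also the index of the first successful one.

\begin{theorem}[Complexity of the IPG-ELS Method]\label{thm:upper}
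Let $\eta\in(0,1/2]$. In any run of the IPG-ELS method, the number of indices $k$ for which
\begin{itemize}
\item[\rm(a)] $F(\tx_k)-F_*>\eta$ is $O(\eta^{-1/\nu})$;
\item[\rm(b)] $\tx_k$ is not $\eta$-stationary is $O(\eta^{-1/\nu^2})$;
\item[\rm(c)] neither $x_k$ nor $\tx_k$ is $\eta$-stationary is $O\big(\eta^{-1/\nu}+\eta^{-(1-\nu)/\nu^2}\ln(1/\eta)\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that $\|d_k\|\le1$. Proposition~\ref{prop:basic}(c), \eqref{cert} and \eqref{sizes} give
\[
F(\tx_k)-F_*\le(R+L/\tau)\|d_k\|,\qquad\|w_k\|\le(1+L/\tau)\|d_k\|^\nu,\qquad\ve_k\le\|d_k\|.
\]
Part (a) follows from Lemma~\ref{lem:count} with $t=\eta/(1+R+L/\tau)$. Moreover, $\tx_k$ is $\eta$-stationary whenever
\[
\|d_k\|\le t_\eta:=\Big(\frac{\eta}{1+L/\tau}\Big)^{1/\nu},
\]
so (b) follows from the same lemma with $t=t_\eta$.

For (c), there are $O(\eta^{-1/\nu})$ indices with $\|d_k\|>\eta$. Any other index counted in (c) satisfies $t_\eta<\|d_k\|\le\eta$ and, by \eqref{cert}, $\delta_k>\eta$. For such an index, Proposition~\ref{prop:basic}(b) gives $\Delta_k+\eta\le(2+R)\delta_k$. Proposition~\ref{prop:basic}(a) and Lemma~\ref{lem:count} then yield
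\[
\Delta_{k+1}+\eta\le\Big(1-\frac{b(t_\eta)}{4+2R}\Big)(\Delta_k+\eta).
\]
The sequence $(\Delta_k+\eta)$ is nonincreasing and lies in $[\eta,\eta+R^2/4]$. So there are at most
\[
\frac{4+2R}{b(t_\eta)}\ln\Big(1+\frac{R^2}{4\eta}\Big)=O\big(\eta^{-(1-\nu)/\nu^2}\ln(1/\eta)\big)
\]
such indices.
\end{proof}

Once the test takes $\delta_k$ into account, the iterates themselves satisfy both criteria with the exponent $1/\nu$.

\begin{theorem}[Complexity with the Relaxed Test]\label{thm:relaxed}
If \eqref{test} is replaced by \eqref{relaxed}, then for each $\eta\in(0,1]$ all but $O(\eta^{-1/\nu})$ iterates $x_k$ are $\eta$-stationary, and $F(x_k)-F_*=O(k^{-\nu})$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:count}, $\max\{\|d_k\|,\delta_k\}\le\eta$ for all but $O(\eta^{-1/\nu})$ indices. When this holds, $x_k$ is $\eta$-stationary by \eqref{cert}, and $\Delta_k\le(1+R)\eta$ by Proposition~\ref{prop:basic}(b). The rate follows because $(\Delta_k)$ is nonincreasing.
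\end{proof}

\begin{remark}[Lipschitz Nonsmooth Terms]
If $g$ is $M$-Lipschitz on its domain, then \eqref{ident} and \eqref{crit2} give $\delta_k\le M'\|d_k\|$ with $M':=M+\sup_k\|\nabla f(x_k)\|$. The conclusions of Theorem~\ref{thm:relaxed} then hold for the original test, with constants depending also on $M'$. The lower bounds below show that this dependence cannot be removed when $\nu<1$.
\end{remark}

\subsection{Lower bounds}

Fix $\nu\in(0,1)$ and the parameters of the method. One family of problems on $\R^3$ gives all the lower bounds. Its first coordinate drifts slowly. Its second coordinate zigzags, as in Wolfe's classical example \cite{Wolfe}, and keeps the steps short. Its third coordinate carries a steep term that the test does not see.

For a large integer $m$, let
\[
\bb:=\theta^m,\qquad h:=(\bb/2)^{1/(1-\nu)},\qquad H:=h^\nu,\qquad G:=\sqrt{2/\tau-1}\,H\ge H,
\]
so that $\bb H=2h$. For $s_0\in(0,1]$, consider
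\begin{equation}\label{family}
f(s,t,r):=Gs+\frac{\max\{-s,0\}^{1+\nu}+|t|^{1+\nu}}{1+\nu},\qquad g(s,t,r):=\frac{|r|}{h},\qquad x_0:=(s_0,h,h).
\end{equation}
The gradient of $f$ is $\nu$-H\"older with $L=3$. The minimizer is $(-G^{1/\nu},0,0)$, and $F_*\le0$. As $m\to\infty$, we have $h,G\to0$ and $\Delta_0\to1$, so $R\le3$ for large $m$.

\begin{lemma}[The Zigzag Run]\label{lem:zigzag}
For all large $m$, all $s_0\in(0,1]$ and all $0\le k\le s_0/(\bb G)$, the exact run on \eqref{family} satisfies
\[
x_k=\big(s_k,\ (-1)^kh,\ r_k\big),\qquad\tx_k=\big(s_k-G,\ (-1)^k(h-H),\ 0\big),
\]
where $s_k:=s_0-k\bb G$ and $r_k:=(1-\bb)^kh$.
\end{lemma}
\begin{proof}
Assume the formula for $x_k$. Since $s_k\ge0$, we have $\nabla f(x_k)=(G,(-1)^kH,0)$. Since $r_k\le h\le1/h$, soft thresholding gives the formula for $\tx_k$. Hence
\[
d_k=-\big(G,(-1)^kH,r_k\big),\qquad q_k=H^2+\tau r_k^2/2.
\]
As $h/H=\bb/2\to0$, we have $H^2\le q_k<(2-\theta)H^2$ for large $m$.

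Suppose that $s_{k+1}\ge0$. The step $\bb$ reverses the sign of the second coordinate, so
\[
D_f(x_k+\bb d_k,x_k)=2hH=\bb H^2\le\bb q_k.
\]
The step $\beta=\bb/\theta$ gives a second coordinate of absolute value $h+(1-\theta)\beta H$. By convexity, the term $|t|^{1+\nu}/(1+\nu)$ then increases by at least $(1-\theta)\beta H^2$, while its linearization decreases by $\beta H^2$. Thus
\[
D_f(x_k+\beta d_k,x_k)\ge(2-\theta)\beta H^2>\beta q_k.
\]
By \eqref{mono}, $\beta_k=\bb$, which gives the formula for $x_{k+1}$.
\end{proof}

We can now show that each bound in Theorem~\ref{thm:upper} is attained. Let $C_N$ denote the convex hull of the points $x_k$ and $\tx_k$ with $k\le N$.

\begin{theorem}[Sharpness of the Complexity Bounds]\label{thm:lower}
Let $\nu\in(0,1)$. There is $c>0$ such that, for all small $\eta>0$, each of the following statements holds for the exact run on some problem in $\R^3$ with $L=3$ and $R\le3$:
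\begin{itemize}
\item[\rm(a)] for $N=c\,\eta^{-1/\nu}$, no $z\in C_N$ is $\eta$-stationary or satisfies $F(z)-F_*\le\eta$;
\item[\rm(b)] for $k\le c\,\eta^{-1/\nu^2}$, the point $\tx_k$ is not $\eta$-stationary;
\item[\rm(c)] for $k\le c\,\eta^{-(1-\nu)/\nu^2}\ln(1/\eta)$, no point of $[x_k,\tx_k]$ is $\eta$-stationary;
\item[\rm(d)] for $N=c\,\eta^{-(1-\nu)/\nu^2}$, no point of $C_N$ is $\eta$-stationary.
\end{itemize}
Moreover, for every $N$ there is such a problem on which, for all $k\le N$, $F(x_k)-F_*\ge1/2$ and $x_k$ is not $\frac15$-stationary.
\end{theorem}
\begin{proof}
We use \eqref{family}. Let $z=(s,t,r)$ with $|r|\le1$ be $\eta$-stationary, with $w$ and $\ve$ as in Definition~\ref{def:stat}. The first two coordinates of any $\ve$-subgradient of $g$ vanish. The $\ve$-subgradient inequality at $(s,t,0)$ gives $g(z)\le\|w\||r|+\ve$. Therefore
\begin{equation}\label{necessary}
\big|G-\max\{-s,0\}^\nu\big|\le\eta,\qquad|t|^\nu\le\eta,\qquad g(z)\le2\eta.
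\end{equation}
As $m$ varies, $H$ runs through a geometric progression tending to $0$. It can thus be chosen above any small target and within a constant factor of it. We write $\asymp$ for equality up to such factors, and note that
\[
\bb=2H^{(1-\nu)/\nu},\qquad\bb G\asymp H^{1/\nu}.
\]

(a) Take $s_0=1$ and $H\asymp\eta$ with $H>4\eta$. Let $N:=1/(2\bb G)\asymp\eta^{-1/\nu}$. By Lemma~\ref{lem:zigzag}, every $z\in C_N$ has $s\ge1/2-G\ge1/4$. Hence $F(z)-F_*\ge G/4>\eta$, and the first condition in \eqref{necessary} fails.

(b) Take $s_0=1$ and $H\asymp\eta^{1/\nu}$ with $(H/4)^\nu>2\eta$. For $k\le1/(\bb G)\asymp\eta^{-1/\nu^2}$, the point $\tx_k$ has $|t|=H-h\ge H/4$. So the second condition in \eqref{necessary} fails.

(c) Use the problem from (b), for which $\bb\asymp\eta^{(1-\nu)/\nu^2}$. Let $k<\ln(1/(4\eta))/(2\bb)$. Lemma~\ref{lem:zigzag} covers these indices because $G\ln(1/\eta)\to0$. Consider $z=x_k+\lambda d_k$ with $\lambda\in[0,1]$. If $\lambda\ge1/2$, then $|t|\ge H/2-h\ge H/4$, and the second condition fails. If $\lambda\le1/2$, then
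\[
g(z)\ge\tfrac12(1-\bb)^k\ge\tfrac12\exp(-2\bb k)>2\eta,
\]
and the third condition fails.

(d) Keep $H$ as in (b), but take $s_0=G/4$ and $N:=1/(4\bb)$. For $k\le N$, we have $s_k\le G/4$ and $r_k\ge3h/4$. Write $z\in C_N$ as a convex combination with total weight $\lambda$ on the points $\tx_k$. If $\lambda\le1/2$, then $g(z)\ge3/8>2\eta$. If $\lambda\ge1/2$, then $s\le G/4-\lambda G\le-H/4$. In that case $\max\{-s,0\}^\nu-G>2\eta-G>\eta$, since $G\asymp\eta^{1/\nu}=o(\eta)$. Either way \eqref{necessary} fails.

For the last statement, take $s_0=1$ and $m$ large enough that $\bb N\le1/2$. Then $F(x_k)-F_*\ge g(x_k)=(1-\bb)^k\ge1/2$ for $k\le N$, which also violates \eqref{necessary} with $\eta=1/5$.
\end{proof}

\begin{remark}[Sharpness for the Relaxed Test]
If \eqref{family} is started at $(s_0,h,0)$, then Lemma~\ref{lem:zigzag} holds with $r_k=0$. In this run $\delta_k=0$, so the two tests coincide. The proofs of (a) and (b) do not use the third coordinate and remain valid. In particular, Theorem~\ref{thm:relaxed} is sharp, which completes the table in the introduction.
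\end{remark}

\section{Conclusions}\label{sec:concl}

A linesearch that tests only $f$ ignores the linearization error $\delta_k$ of $g$. With a Lipschitz gradient this does no harm, because the stepsizes stay bounded away from zero. Under any weaker modulus, the objective values along the iterates still converge to the minimum in finite dimension, but they obey no rate, and they need not converge to it in Hilbert space. For H\"older gradients the proximal points retain polynomial guarantees, whose exact orders we have found. Adding $\delta_k/2$ to the tolerance of the test gives the iterates the order $\eta^{-1/\nu}$ for both optimality and stationarity.

The run in Theorem~\ref{thm:plane} uses the errors permitted by the method, whereas all our other examples are exact runs. We have not determined whether an exact run on a single finite-dimensional problem can violate an arbitrary prescribed rate.

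\end{document}
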